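# Adaptive Lattice Codes with Finite-State Users: The Rate–Memory Trade-off in Heterogeneous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lang, Simhi and Shlezinger proved that federated learning (FL) with adaptive dithered lattice quantizers converges as $O(1/T)$, provided that no quantizer overloads. The leading coefficient of their bound grows with the condition number, the heterogeneity and the lattice distortion. We ask how small this coefficient can be when each user sends $R$ bits per parameter per round and keeps only $S\ge0$ bits per parameter between rounds. We give an accelerated lattice scheme that needs no assumption on overloading. Its leading term is free of the condition number and the heterogeneity, and exceeds the unquantized one by a factor of order
$$1+\frac{\log_2(2+S/R)}{R+S}.$$
A converse for all interactive schemes shows that this order is optimal. One stored bit per parameter thus reduces the familiar $1/R$ penalty to $\log(1/R)$. For large models and squared parameter error, the constants match at $S=0$ and as $R\to0$. For $R\ge2$ and every $S$, the optimal relative increase in error is $4^{-S}/(4^R-1)$ to within $0.23\%$.

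## I. Introduction

In FL, a server trains a model on data that stay with its users [2]. The users repeatedly upload high-dimensional updates, which are therefore quantized [4]. Dithered lattice quantizers suit this task because their error behaves as zero-mean noise [5].

The OLALa framework [1] lets the lattice change across users and rounds. Its main theorem [1, Thm. III.2] treats $L$-smooth, $\mu$-strongly convex objectives with $\kappa=L/\mu$. If no quantizer ever overloads, the expected excess risk after $T$ rounds is at most
$$
\frac{\kappa}{8\kappa+T-1}\Big(\frac2\mu\big(\bar\sigma^2+\max_t \bar\sigma^2_{{\rm SDQ},t}+2L\Gamma\big)+4L\,\mathbb E\|\mathbf w_1-\mathbf w_{\rm opt}\|^2\Big).\tag{1}
$$
Here $\bar\sigma^2$ and $\bar\sigma^2_{{\rm SDQ},t}$ are the variances of the averaged gradient noise and quantization noise, and $\Gamma$ is the heterogeneity gap. This leaves open the best coefficient of $1/T$ at a given rate $R$.

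Two families of methods improve on (1). The first compresses differences from reference vectors [6], [7], which the server can store. This removes the heterogeneity from the leading term, but multiplies the gradient variance by a factor of order $1+1/R$. The second uses error feedback or multi-step compression [8]–[12] and avoids that factor. For example, NEOLITHIC [10] attains the unquantized statistical term and an accelerated transient, up to logarithms. These methods require each user to carry real-valued, model-sized vectors between rounds. Persistent state is scarce on FL devices [3], and compressing the error buffer was proposed in [13]. To our knowledge, neither the best accuracy for a given amount of state nor a corresponding lower bound was known.

In this work we determine this trade-off. We give a lattice scheme that obeys hard limits on both the message and the state, metadata included. Its bound improves (1) already for stateless users: the assumption on overloading is dropped, $\kappa$ and $\Gamma$ leave the leading term, and the transient decays at an accelerated exponential rate. With any fixed $S>0$, its dependence on $1/R$ is logarithmic. With $S$ of order $\log(2+1/R)$, it attains the unquantized order. We then prove a converse that matches the leading term in order for all $(R,S)$, and in the constant in several regimes.

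Section II gives the model and the lattice background. Section III presents the scheme, its analysis and the converse. Section IV evaluates the bounds, and Section V concludes. Proofs are in the Appendix.

Vectors are boldface, $\|\cdot\|$ is the Euclidean norm, and $H_K=\sum_{k=1}^K1/k$. Entropy and mutual information are in nats.

## II. System Model and Preliminaries

### A. Federated Learning

A server and $U$ users seek the minimizer $\mathbf w_{\rm opt}\in\mathbb R^m$ of $F=\frac1U\sum_uF_u$, starting from $\mathbf w_0$. User $u$ accesses $F_u$ through stochastic gradients $\nabla F_u(\mathbf w;i)$. We keep the assumptions of [1], except the one on overloading.

- **A1.** Samples are independent across users and rounds, and identically distributed for each user. The stochastic gradients are unbiased.
- **A2.** $\mathbb E\|\nabla F_u(\mathbf w;i)-\nabla F_u(\mathbf w)\|^2\le\sigma_u^2$ for all $\mathbf w$, where $\sigma_u>0$.
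- **A3.** Each $F_u$ is $L$-smooth and $\mu$-strongly convex.

Let $\bar\sigma^2=U^{-2}\sum_u\sigma_u^2$ and $\Gamma=F(\mathbf w_{\rm opt})-\frac1U\sum_u\min F_u$. Let $\Delta>0$ be a known bound such that
$$F(\mathbf w_0)-F(\mathbf w_{\rm opt})+\Gamma\le\Delta.\tag{2}$$

**Definition II.1 ($(R,S)$-scheme).** Let $mR\ge1$ and $mS\ge0$ be integers. All parties share a random string independent of the samples, and each user starts in a fixed state. Each of $T$ rounds has three steps.

1. The server sends each user an arbitrary function of the past messages and the random string.
2. Each user evaluates one stochastic gradient, at a point of its choice.
3. Each user uploads an $mR$-bit message and overwrites its $mS$-bit state. It retains nothing else.

The server then outputs a model.

Computation within a round and the server's memory are unrestricted. OLALa with its distortion-based loss is an $(R,0)$-scheme once its finite-precision metadata are counted in $R$.

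### B. Lattice Coding

Let $\mathcal L\subset\mathbb R^d$ be a lattice with nearest-point map $Q_{\mathcal L}$, Voronoi cell $\mathcal P_0$ and covering radius $r$. Its covering efficiency $\chi$ is defined by $\chi^d={\rm Vol}(\text{ball of radius }r)/{\rm Vol}(\mathcal P_0)$. For $\mathbb Z^d$ we have $\chi\le\sqrt{\pi e/2}<3$. By Rogers' theorem [16], there are lattices with $\chi\to1$ as $d\to\infty$.

Subtractive dithered quantization (SDQ) maps $\mathbf y$ to $Q_{\mathcal L}(\mathbf y+\mathbf d)-\mathbf d$, with $\mathbf d$ uniform on $\mathcal P_0$. For every $\mathbf y$, the error is uniform on $\mathcal P_0$ [15]. It therefore has mean zero and norm at most $r$.

Our lattices adapt their scale to the input. The range of scales is $[\tau,M]$, and $\ell$ bits will describe a scale, where
$$\Xi=UT\Big(1+\frac{\mu\Delta}{\bar\sigma^2}\Big),\quad \tau=\frac{\bar\sigma}{\Xi},\quad M=\bar\sigma\,\Xi^5,\quad \ell=8+\lceil\log_2\log_2(2\Xi)\rceil .$$

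**Definition II.2 (Code).** A *$b$-bit code with loss $a\in[0,1]$* is a random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ such that, for all $\mathbf y$,
$$\mathbb E\,\mathcal C(\mathbf y)=(1-a)\mathbf y,\qquad \mathbb E\|\mathcal C(\mathbf y)\|^2\le(1-a)\|\mathbf y\|^2+\tau^2.\tag{3}$$
For $\|\mathbf y\|\le M$, the output must be determined by the shared randomness and one of $2^b-1$ symbols. By convention, the zero map is a $0$-bit code with loss $1$.

**Lemma II.3 (Lattice codes).** SDQ yields the following codes on $\mathbb R^d$.

1. For each integer $k\ge1$, a code with $\ell+(k+3)d$ bits and loss at most $4^{1-k}$.
2. For each $b\ge2\ell$, a $b$-bit code with $1/(1-a)\le2+32d/b$.
3. For all $\rho,\epsilon>0$ and $d\ge C(\rho,\epsilon)\,\ell$, a code with at most $\rho d$ bits and loss at most $4^{-\rho}+\epsilon$.

Parts 1 and 2 work with any lattices having $\chi\le3$.

*Proof:* See Appendix A.

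## III. Adaptive Lattice Coding with Finite-State Users

### A. FL with Finite-State Lattice Quantizers

Split the coordinates into $J$ blocks of length $d$, padding with zeros, and write $[\cdot]_j$ for block $j$. Take a message code $\mathcal C$ with at most $mR$ bits and loss $a<1$. Take a state code $\mathcal C'$ with at most $mS$ bits and loss $s$. Every use of a code has fresh randomness. Define
$$\vartheta=a(1-s),\quad \eta=\frac{1-a}{1-\vartheta},\quad \Lambda=\frac J\eta=J\Big(1+\frac{as}{1-a}\Big),\quad W=\frac J{1-a}.$$
Note that $1\le\Lambda\le W$. For $\epsilon\in(0,\frac12]$, put
$$n=\Big\lceil\frac{48}{\epsilon^2(1-a)}\Big\rceil,\qquad B=Jn,\qquad T_1=10^3\epsilon^{-4}W\sqrt\kappa .$$
Training proceeds in epochs of $B$ rounds. In every round of an epoch, the server sends user $u$ the same query point $\mathbf x$ and the same lattice center $\mathbf c^u$.

*1) User-Side Encoding:* The user spends $n$ rounds on each block $j$. Starting from $\mathbf e_0=\mathbf 0$, it computes
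$$\mathbf y_k=\mathbf e_{k-1}+[\nabla F_u(\mathbf x;i_k)-\mathbf c^u]_j,\qquad \mathbf q_k=\mathcal C(\mathbf y_k),\qquad \mathbf e_k=\mathcal C'(\mathbf y_k-\mathbf q_k).\tag{4}$$
It uploads the symbol of $\mathbf q_k$ and stores the symbol of $\mathbf e_k$. If either code input has norm above $M$, it uploads the one unused symbol, which aborts the run.

Working on one block at a time discards most coordinates of each sample. In exchange, the precision of the stored residual grows exponentially in $J$. This is the origin of the logarithmic penalty.

*2) Server-Side Decoding:* After the epoch, the server forms
$$[\hat{\mathbf g}^u]_j=[\mathbf c^u]_j+\frac{\sum_{k=1}^n\mathbf q_k}{\eta\big(n-\sum_{k=1}^n\vartheta^k\big)},\qquad \hat{\mathbf g}=\frac1U\sum_u\hat{\mathbf g}^u .\tag{5}$$
Let $N=\lfloor T/B\rfloor$, $N_0=\lceil\epsilon T/B\rceil$ and $\nu=\epsilon/(10\sqrt\kappa)$. The server's weights are
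$$\alpha_0=\nu^{-1}(1+\nu)^{-N_0},\quad \alpha_{t+1}=\alpha_t+\min\{1,\nu\alpha_t\},\quad A_t=\alpha_t^2,\quad \beta_t=A_{t+1}-A_t .$$

> **Algorithm 1.** Set $\mathbf z_0=\mathbf w_0$. For $t=0,\dots,N-1$:
>
> 1. Set $\mathbf x_t=(A_t\mathbf w_t+\beta_t\mathbf z_t)/A_{t+1}$.
> 2. Set $\mathbf c_t^u=\hat{\mathbf g}^u_{t-1}+\mu(\mathbf x_t-\mathbf x_{t-1})$, with $\mathbf c^u_0=\mathbf 0$.
> 3. Run one epoch of (4)–(5) to obtain $\hat{\mathbf g}^u_t$ and $\hat{\mathbf g}_t$.
> 4. Set $\mathbf z_{t+1}=\mathbf z_t-\frac{\beta_t}{2A_t+\beta_t}\big(\hat{\mathbf g}_t/\mu+\mathbf z_t-\mathbf x_t\big)$.
> 5. Set $\mathbf w_{t+1}=(A_t\mathbf w_t+\beta_t\mathbf z_{t+1})/A_{t+1}$.
>
> Return $\hat{\mathbf w}=\mathbf w_N$ and $\hat{\mathbf z}=\mathbf z_N$. If $T<T_1$ or the run aborts, return $\mathbf w_0$ for both.

### B. Theoretical Analysis

*1) Updates Distortion:* Call the scheme *ideal* if the codes are applied to inputs of any norm, without aborting. The first result separates the cost of gradient noise from the cost of a poorly placed center.

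**Theorem III.1 (Distortion bound).** Assume A1–A2, and fix $\mathbf x$ and the centers. In the ideal scheme, the $\hat{\mathbf g}^u$ are independent and unbiased for $\nabla F_u(\mathbf x)$, and
$$\mathbb E\|\hat{\mathbf g}^u-\nabla F_u(\mathbf x)\|^2\le\frac{\Lambda(\sigma_u^2+4\Lambda\tau^2)+2W\|\nabla F_u(\mathbf x)-\mathbf c^u\|^2}{(1-\epsilon)^2B}.$$

*Proof:* See Appendix B.

*2) Federated Learning Convergence:* The main result concerns the actual finite-bit scheme. Define
$$\Psi(R,S)=1+\frac{\log_2(2+S/R)}{R+S},\qquad \Lambda^+(R,S)=\min_{J\in\{1,2,\dots\}}J\Big(1+\frac{4^{-JS}}{4^{JR}-1}\Big).$$

**Theorem III.2 (FL convergence bound).** Under A1–A3 and (2), Algorithm 1 is an $(R,S)$-scheme satisfying
$$\mathbb E F(\hat{\mathbf w})-F(\mathbf w_{\rm opt})\le\frac{2\Lambda\bar\sigma^2}{(1-\epsilon)^8\mu T}+6\Delta e^{-T/T_1},\tag{6}$$
$$\mathbb E\|\hat{\mathbf z}-\mathbf w_{\rm opt}\|^2\le\frac{\Lambda\bar\sigma^2}{(1-\epsilon)^8\mu^2T}+\frac{6\Delta}\mu e^{-T/T_1}.\tag{7}$$
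The blocks and codes can be chosen as follows.

(a) If $mR\ge2\ell$, cubic lattices give $\Lambda\le192\,\Psi(R,S)$ and $W\le2+128/R$.

(b) There is $C=C(R,S,\epsilon)$ such that, if $m\ge C\ell$, suitable lattices give $\Lambda\le(1+\epsilon)\Lambda^+(R,S)$ and $W\le C$.

*Proof:* See Appendix C.

Taking $\epsilon=\frac12$ in part (a) gives, with absolute constants $C,c>0$,
$$\mathbb E F(\hat{\mathbf w})-F(\mathbf w_{\rm opt})\le C\,\Psi(R,S)\frac{\bar\sigma^2}{\mu T}+6\Delta\exp\Big(-\frac{c\min\{R,1\}\,T}{\sqrt\kappa}\Big).\tag{8}$$
The condition $mR\ge2\ell$ asks only for a doubly logarithmic number of bits in the whole message. Unlike in (1), $\kappa$ and $\Gamma$ enter the bound only through its exponentially decaying term.

*3) Optimality of the Convergence Bound:* Write $D=4^R-1$ and
$$\Lambda^-(R,S)=\max\Big\{1+\frac1{4^{R+S}-1},\ \ 1+\frac1{4^SD+\frac1{2D}},\ \ \sup_{K\ge1}\frac{H_K}{(S+KR)\ln4}\Big\}.\tag{9}$$

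**Theorem III.3 (Converse).** Fix $m,T,U,\Delta$, the $\sigma_u$, and $L\ge\mu$. For every $(R,S)$-scheme with output $\hat{\mathbf w}$, some instance obeying A1–A3 and (2) has
$$\frac2\mu\big(\mathbb E F(\hat{\mathbf w})-F(\mathbf w_{\rm opt})\big)=\mathbb E\|\hat{\mathbf w}-\mathbf w_{\rm opt}\|^2\ge\Big(\frac{\mu^2T}{\Lambda^-\bar\sigma^2}+\frac{5\mu U}\Delta\Big)^{-1}.$$

*Proof:* See Appendix D.

For large models and horizons, the minimax squared error therefore lies between $\Lambda^-$ and $\Lambda^+$ times $\bar\sigma^2/(\mu^2T)$, up to factors tending to one.

**Corollary III.4 (Rate–memory trade-off).**

(a) Suppose that $mR\ge2\ell$, $T\ge U\Psi\bar\sigma^2/(\mu\Delta)$ and $T\ge C(1+1/R)\sqrt\kappa\ln\Xi$, for a suitable absolute $C$. Then the minimax excess risk over $(R,S)$-schemes is $\Theta\big(\Psi(R,S)\,\bar\sigma^2/(\mu T)\big)$.

(b) $\Lambda^+(R,0)=\Lambda^-(R,0)=1/(1-4^{-R})$.

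(c) $1\le\dfrac{\Lambda^+-1}{\Lambda^--1}\le1+\dfrac{4^{-S}}{2(4^R-1)^2}$.

(d) For fixed $S>0$, both $\Lambda^+$ and $\Lambda^-$ equal $(1+o(1))\log_2(1/R)/(2S)$ as $R\to0$.

*Proof:* See Appendix E.

### C. Discussion

Part (b) of the corollary is the limit of what lattice adaptation can achieve in worst-case squared error with stateless users. The code that approaches it overloads with small probability and corrects the resulting bias exactly. This agrees with the empirical finding of [1] that slight overloading helps. Part (c) shows that, for large $S$, each additional stored bit per parameter divides the quantization penalty by four. Part (a) shows that, at low rates, a state of order $\log(1/R)$ bits per parameter is necessary and sufficient for the unquantized order.

Several ingredients come from earlier work. The orders at the endpoints $S=0$ and $S=\infty$ are essentially known [6], [10], [19], and the factor $1/(1-4^{-R})$ is familiar from unbiased compression [18]. Recursion (4) is error feedback [8] with a compressed [13] and leaky [14] buffer. The centers follow [6], and separate coding of gain and direction appears in [17]. The outer loop is an accelerated stochastic method [24], with a potential in the style of [25]. The converse uses Fisher information as in [19]. Its first argument is an entropy-power recursion of the kind used in rate-limited control [21], and its second adapts the information measure of the coin problem [20]. The contribution here is the trade-off at finite $S$ and its matching bounds.

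The results have the following limits.

- The bounds $\Lambda^\pm$ do not coincide everywhere. For excess risk, the upper and lower constants differ by a further factor of four.
- The transient is not claimed to be optimal. With exact gradients and many users, [7] gives a smaller one.
- Unlike [1], the scheme knows $T$, $\bar\sigma$ and $\Delta$, and the server stores and sends one center per user.
- The converse uses Gaussian samples, so it concerns the sampling model A1–A2 with no bound on dataset size.

## IV. Numerical Illustration

The table evaluates the formulas above; it does not report training experiments. In the fourth row we use $K=200$ and $J=5$.

| $R$ | $S$ | $\Lambda^-\ge$ | $\Lambda^+\le$ |
|---|---|---|---|
| 2 | 0 | 16/15 | 16/15 |
| 2 | 1 | 1.01665 | 1.01667 |
| 0.001 | 0 | 721 | 722 |
| 0.001 | 1 | 3.53 | 5.71 |
| 0.001 | 10 | 1.00055 | 1.00069 |

At one uploaded bit per thousand parameters, one stored bit per parameter improves on every stateless scheme by a factor above $120$ in the leading term of the worst-case squared error.

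## V. Conclusions

We replaced the convergence bound for FL with adaptive lattices by one that holds under hard bit budgets and has an optimal leading order for every amount of user state. The price of quantization is governed jointly by the uplink rate and the persistent memory. The exact constant between $\Lambda^-$ and $\Lambda^+$ at intermediate parameters remains open.

## Appendix

### A. Proof of Lemma II.3

*Part 1.* Let $\gamma$ be the least element of $\{\tau2^j:j\ge0\}$ with $\gamma\ge\|\mathbf y\|$. Then $\gamma^2\le4(\|\mathbf y\|^2+\tau^2)$. Scale the lattice to covering radius $r=2^{-k}\gamma$. The SDQ output $\hat{\mathbf y}$ is unbiased, and
$$\mathbb E\|\hat{\mathbf y}\|^2\le\|\mathbf y\|^2+r^2\le(1+4^{1-k})(\|\mathbf y\|^2+\tau^2).$$
Thus $(1-a)\hat{\mathbf y}$ satisfies (3) with $1-a=1/(1+4^{1-k})$.

The selected lattice point has norm at most $\gamma+2r$. The cells of all such points lie in the ball of radius $\gamma+3r$, so there are at most $(\chi(2^k+3))^d\le2^{(k+3)d}$ of them. For $\|\mathbf y\|\le M$, at most $2+6\log_2\Xi\le2^\ell-1$ scales occur.

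*Part 2.* Use shared randomness to select a uniform subset of $d'=\min\{d,\lfloor b/8\rfloor\}$ coordinates. Apply Part 1 with $k=1$ to them, and output zero elsewhere. This takes $\ell+4d'\le b$ bits and satisfies (3) with $1-a=d'/(2d)$. Finally, $\lfloor b/8\rfloor\ge b/16$.

*Part 3.* Fix $r$ with $r^2>1/(4^\rho-1)$. Choose $\gamma$ and $\rho'$ such that $\gamma^2>1+r^2$ and $\log_2(\gamma/r)<\rho'<\rho$. Take Rogers lattices of covering radius $r$, and apply a shared Haar orthogonal transformation.

For a unit vector $\mathbf v$, the SDQ output $\mathbf v+\mathbf e$ lies in $\mathcal L-\mathbf d$. The codebook consists of the points of $\mathcal L-\mathbf d$ of norm at most $\gamma$. Output $\hat{\mathbf v}=\mathbf v+\mathbf e$ if this point is in the codebook and the codebook has at most $2^{\rho'd}$ points. Otherwise output $\hat{\mathbf v}=\mathbf 0$.

The error $\mathbf e$ is rotation invariant with $\|\mathbf e\|\le r$, so $\mathbb E\langle\mathbf v,\mathbf e\rangle^2\le r^2/d$. Averaged over the dither, the codebook has $(\chi\gamma/r)^d$ points. By Markov's inequality, the probability of the second case tends to zero as $d\to\infty$. Orthogonal equivariance gives $\mathbb E\hat{\mathbf v}=\psi\mathbf v$, with $\psi$ independent of $\mathbf v$. Since $\|\mathbf v+\mathbf e\|\le1+r$, we have $\psi\to1$. Also $\mathbb E\|\hat{\mathbf v}\|^2\le1+r^2$.

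For general $\mathbf y$, code its direction in this way. Independently, round $\|\mathbf y\|$ without bias to a neighboring point $g$ of $\{0\}\cup\{\tau(1+\epsilon')^j:j\ge0\}$. Then $\mathbb Eg^2\le(1+\epsilon')^2\|\mathbf y\|^2+\tau^2$. Hence $(1-a)g\hat{\mathbf v}/\psi$ satisfies (3) with
$$1-a=\frac{\psi^2}{(1+\epsilon')^2(1+r^2)}.$$
Taking $\epsilon'$ small, $r^2$ near $1/(4^\rho-1)$ and $d$ large gives $a\le4^{-\rho}+\epsilon$. The length is $\rho'd+\ell+O_{\epsilon'}(1)$, which is at most $\rho d$ for $d\ge C\ell$. ∎

### B. Proof of Theorem III.1

Fix a user and a block. The inputs $\mathbf p_k=[\nabla F_u(\mathbf x;i_k)-\mathbf c^u]_j$ are i.i.d. Denote their mean by $\mathbf h$ and their total variance by $\sigma^2$.

*One round.* Condition on the past and on $\mathbf y_k$, and drop the index $k$. Put $\mathbf r=\mathbf y-\mathbf q$ and $x=\mathbb E\|\mathbf q\|^2-(1-a)\|\mathbf y\|^2\le\tau^2$. By (3),
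$$\mathbb E\langle\mathbf q,\mathbf r\rangle=-x,\qquad \mathbb E\|\mathbf r\|^2=a\|\mathbf y\|^2+x,$$
$$\mathbb E\mathbf e=\vartheta\mathbf y,\qquad \mathbb E\|\mathbf e\|^2\le\vartheta\|\mathbf y\|^2+(1-s)x+\tau^2 .$$
Let $\mathbf n=\mathbf q+\eta\mathbf e-\eta\mathbf y$. It has mean zero because $\eta(1-\vartheta)=1-a$. Using $\mathbb E\langle\mathbf q,\mathbf e\rangle=-(1-s)x$, we obtain
$$\mathbb E\|\mathbf n\|^2\le(1-a+\eta^2\vartheta-\eta^2)\|\mathbf y\|^2+\big[1-(1-s)\eta(2-\eta)\big]x+\eta^2\tau^2 .$$
The bracket lies in $[0,1]$, so
$$\mathbb E\|\mathbf n\|^2\le(1-a)(1-\eta)\|\mathbf y\|^2+2\tau^2.\tag{10}$$

*Size of the state.* Put $n_0=1/(1-\vartheta)$ and $\varsigma_0^2=\sigma^2+2n_0\|\mathbf h\|^2+2\tau^2$. Unconditionally, $\mathbb E\mathbf e_k=(\vartheta+\dots+\vartheta^k)\mathbf h$, and this coefficient is at most $n_0-1$. Expanding $\mathbf y_k=\mathbf e_{k-1}+\mathbf p_k$ gives $\mathbb E\|\mathbf y_k\|^2\le\vartheta\,\mathbb E\|\mathbf y_{k-1}\|^2+\varsigma_0^2$, with $\mathbf y_0=\mathbf 0$. Therefore
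$$\mathbb E\|\mathbf y_k\|^2\le n_0\varsigma_0^2,\qquad \mathbb E\|\mathbf e_k\|^2\le n_0\varsigma_0^2,\qquad \mathbb E\|\mathbf r_k\|^2\le n_0\varsigma_0^2+\tau^2.\tag{11}$$

*The estimate.* Telescoping gives
$$\sum_k\mathbf q_k=\eta n\mathbf h+\sum_k\big(\eta(\mathbf p_k-\mathbf h)+\mathbf n_k\big)-\eta\mathbf e_n .$$
Taking means shows that (5) is unbiased.

The vectors $\mathbf p_k-\mathbf h$ and $\mathbf n_k$ are successive martingale differences. Let $\varsigma^2=\sigma^2+2n_0\|\mathbf h\|^2+4\tau^2/\eta$. By (10), (11) and $(1-a)n_0=\eta$, each summand has variance at most
$$\eta^2\sigma^2+\eta(1-\eta)\varsigma_0^2+2\tau^2\le\eta\varsigma^2 .$$
By the triangle inequality in $L^2$, the root mean squared error of the block is at most
$$\frac{\varsigma(\sqrt{n\eta}+\eta\sqrt{n_0})}{\eta(n-n_0)}\le\frac{\varsigma}{\sqrt\eta(\sqrt n-\sqrt{n_0})}\le\frac{\varsigma}{(1-\epsilon)\sqrt{\eta n}} .$$
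The last step uses $n_0\le1/(1-a)\le\epsilon^2n$. Square and sum over blocks, using $1/(\eta n)=\Lambda/B$ and $n_0\Lambda=W$. Different users have independent samples and code randomness, which gives independence. ∎

### C. Proof of Theorem III.2

Divide the objectives by $\mu$ and translate, so that $\mu=1$ and $\mathbf w_{\rm opt}=\mathbf 0$. Then $\|\mathbf w_0\|^2\le2\Delta$. If $T<T_1$, both bounds hold because $6/e>2$. Assume $T\ge T_1$. Then
$$N_0\le N,\qquad \max\{n_0,1/\nu\}\le T,\qquad 4\Lambda\tau^2\le\epsilon\bar\sigma^2 .$$
Steps 1–3 treat the ideal scheme, in which all second moments are finite by induction.

Let $\boldsymbol\xi^u_t=\hat{\mathbf g}^u_t-\nabla F_u(\mathbf x_t)$, with average $\boldsymbol\xi_t$, and let $Y_t=U^{-2}\sum_u\mathbb E\|\nabla F_u(\mathbf x_t)-\mathbf c_t^u\|^2$. Theorem III.1 and $B\ge48W/\epsilon^2$ give
$$\mathbb E\|\boldsymbol\xi_t\|^2=\frac1{U^2}\sum_u\mathbb E\|\boldsymbol\xi_t^u\|^2\le V_t:=v+\frac\epsilon6Y_t,\qquad v:=\frac{(1+\epsilon)\Lambda\bar\sigma^2}{(1-\epsilon)^2B}\le\bar\sigma^2 .$$
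Put $\gamma_t=(\alpha_{t+1}-\alpha_t)^2/(1-\epsilon)^2$. The schedule gives
$$\frac{\kappa\beta_t^2}{A_t^2}\le\frac{\epsilon^2}9,\qquad \frac{\beta_t^2}{4(1-\epsilon)A_t}\le\gamma_t\le\frac{\epsilon^2A_t}{25\kappa},\qquad \nu^2A_0\le\gamma_t\le\gamma_{t+1}\le2\gamma_t.\tag{12}$$

*Step 1: one epoch.* The function $\phi=F-F(\mathbf 0)-\frac12\|\cdot\|^2$ is convex, $\kappa$-smooth and nonnegative, with $\phi(\mathbf 0)=0$. Define
$$\Phi_t=A_t\big(\phi(\mathbf w_t)+\|\mathbf z_t\|^2\big),\qquad \boldsymbol\zeta_t=\mathbf z_{t+1}-\mathbf z_t,$$
$$D_t=\phi(\mathbf w_t)-\phi(\mathbf x_t)-\langle\nabla\phi(\mathbf x_t),\mathbf w_t-\mathbf x_t\rangle\ge0 .$$
We have $\mathbf w_{t+1}-\mathbf x_t=\beta_t\boldsymbol\zeta_t/A_{t+1}$ and $\phi(\mathbf x_t)\le\langle\nabla\phi(\mathbf x_t),\mathbf x_t\rangle$. Smoothness at $\mathbf x_t$ therefore yields
$$A_{t+1}\phi(\mathbf w_{t+1})\le A_t\phi(\mathbf w_t)-A_tD_t+\beta_t\langle\nabla\phi(\mathbf x_t),\mathbf z_{t+1}\rangle+\frac{\kappa\beta_t^2}{2A_{t+1}}\|\boldsymbol\zeta_t\|^2 .$$
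Also,
$$A_{t+1}\|\mathbf z_{t+1}\|^2-A_t\|\mathbf z_t\|^2=\langle\beta_t\mathbf z_{t+1}+2A_t\boldsymbol\zeta_t,\mathbf z_{t+1}\rangle-A_t\|\boldsymbol\zeta_t\|^2 .$$
Line 4 of the algorithm is equivalent to $2A_t\boldsymbol\zeta_t+\beta_t(\nabla\phi(\mathbf x_t)+\mathbf z_{t+1})=-\beta_t\boldsymbol\xi_t$. Add the two displays, and use $\mathbb E\langle\boldsymbol\xi_t,\mathbf z_t\rangle=0$ together with
$$-\beta_t\langle\boldsymbol\xi_t,\boldsymbol\zeta_t\rangle\le(1-\epsilon)A_t\|\boldsymbol\zeta_t\|^2+\gamma_t\|\boldsymbol\xi_t\|^2 .$$
By (12), this gives
$$\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t+\gamma_tV_t-A_t\mathbb ED_t-\tfrac\epsilon2A_t\mathbb E\|\boldsymbol\zeta_t\|^2.\tag{13}$$

*Step 2: the centers.* Let $\phi_u=F_u-\frac12\|\cdot\|^2$. For $t\ge1$,
$$\nabla F_u(\mathbf x_t)-\mathbf c_t^u=[\nabla\phi_u(\mathbf x_t)-\nabla\phi_u(\mathbf w_t)]+[\nabla\phi_u(\mathbf w_t)-\nabla\phi_u(\mathbf x_{t-1})]-\boldsymbol\xi^u_{t-1}.$$
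The squared norm of the first bracket is at most $2\kappa$ times the Bregman divergence of $\phi_u$, and these divergences average to $D_t$. The second bracket has norm at most $\kappa\beta_{t-1}\|\boldsymbol\zeta_{t-1}\|/A_t$. Thus (12) gives
$$\gamma_tY_t\le A_t\mathbb ED_t+\tfrac\epsilon2A_{t-1}\mathbb E\|\boldsymbol\zeta_{t-1}\|^2+6\gamma_{t-1}V_{t-1}.$$
Smoothness and (2) give $Y_0\le2\kappa\Delta$, so $\gamma_0Y_0\le A_0\Delta$.

Fix $k\le N$. With all sums over $t<k$, let
$$\mathcal G=\sum\gamma_t,\quad \mathcal Y=\sum\gamma_tY_t,\quad \mathcal V=\sum\gamma_tV_t,\quad \mathcal N=\sum A_t\mathbb E\big(D_t+\tfrac\epsilon2\|\boldsymbol\zeta_t\|^2\big).$$
Then $\mathcal Y\le A_0\Delta+\mathcal N+6\mathcal V$ and $\mathcal V=v\mathcal G+\frac\epsilon6\mathcal Y$. Consequently,
$$\mathcal V\le\frac{v\mathcal G}{1-\epsilon}+\frac{A_0\Delta+\mathcal N}6 .$$
Sum (13), using $\Phi_0\le2A_0\Delta$ and $\mathcal G\le\alpha_k/(1-\epsilon)^2$. With $\tilde v=v/(1-\epsilon)^3$, we get
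$$\mathbb E\Phi_k+\tfrac12\mathcal N\le3A_0\Delta+\frac{v\mathcal G}{1-\epsilon}\le3A_0\Delta+\tilde v\alpha_k.\tag{14}$$
The same inequalities give $\mathcal Y\le14A_0\Delta+20v\mathcal G$. Take $k=t+1$ and divide by $\gamma_t$ to obtain
$$Y_t\le14\Delta/\nu^2+20Nv\le20T^2(\Delta+\bar\sigma^2).\tag{15}$$

*Step 3: the outputs.* By (14),
$$\mathbb E\|\mathbf z_N\|^2\le3\Delta\alpha_0/\alpha_N+\tilde v/\alpha_N .$$
By convexity of the squared norm,
$$A_N\|\mathbf w_N\|^2\le2A_0\Delta+\sum_{t<N}\frac{\beta_t}{A_{t+1}}\Phi_{t+1}.$$
Now $\sum_t\beta_t/A_{t+1}\le2\ln(\alpha_N/\alpha_0)$ and $\sum_t\beta_t/\alpha_{t+1}\le2\alpha_N$. Since $F-F(\mathbf 0)=\phi+\frac12\|\cdot\|^2$ and $1+\ln y\le y$, (14) yields
$$\mathbb EF(\mathbf w_N)-F(\mathbf 0)\le4\Delta\alpha_0/\alpha_N+2\tilde v/\alpha_N .$$
Finally, $\alpha_N=N-N_0+1/\nu\ge(1-\epsilon)T/B$ and $B\le49W/\epsilon^2$. Hence
$$\frac{\tilde v}{\alpha_N}\le\frac{\Lambda\bar\sigma^2}{(1-\epsilon)^7T},\qquad \frac{\alpha_0}{\alpha_N}\le e^{-\nu N_0/2}\le e^{-T/T_1}.$$

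*Step 4: finite range.* The actual and ideal schemes agree unless some code input in the ideal run has norm above $M$. There are at most $2UT$ inputs. By (11) and (15), each has second moment at most $50U^2T^4(\Delta+\bar\sigma^2)$. Markov's inequality bounds the abort probability by $100\,\Xi^{-5}$. Aborting therefore adds at most $200\Delta\Xi^{-5}\le\epsilon\bar\sigma^2/T$ to either error. This proves (6) and (7).

*Step 5: choice of codes.* For (a), use Lemma II.3(2) for the messages. If $S\le R$, take $J=1$ and $s=1$. Then $\Lambda=W\le2+32/R\le64\Psi$.

If $S>R$, put $G=2+S/R$ and
$$d=\min\Big\{m,\Big\lfloor\frac{mS}{8\log_2G}\Big\rfloor\Big\},\qquad J=\lceil m/d\rceil,\qquad k=1+\lceil\tfrac12\log_2G\rceil .$$
Since $\log_2G\le2S/R$ and $mR\ge16$, we have $d\ge1$ and
$$J\le1+\frac{16\log_2G}S\le\min\{32\Psi,\,1+32/R\}.$$
Since $k+3\le4\log_2G$ and $\ell\le mS/2$, Lemma II.3(1) provides a state code with $s\le1/G$. Also $1/(1-a)\le2+4G$, so $\Lambda\le6J\le192\Psi$. From $Jd\le2m$ we get $W\le2J+64/R\le2+128/R$.

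For (b), take $J$ attaining $\Lambda^+$ and $d=\lceil m/J\rceil$. For $m\ge C\ell$, Lemma II.3(3) bounds $a$ and $s$ by numbers arbitrarily close to $4^{-JR}$ and $4^{-JS}$. Use the zero state code if $S=0$. Both $\Lambda$ and $W$ are continuous and nondecreasing in $(a,s)$, which gives the claim. ∎

### D. Proof of Theorem III.3

We first bound the Fisher information that one finite-state user can deliver. The proof of the following lemma is deferred to Appendix F.

**Lemma D.1.** Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_T$ be i.i.d. $\mathcal N(\mathbf 0,I_m)$. Let $(Q_t,M_t)=f_t(Q_{<t},M_{t-1},\boldsymbol\xi_t)$ for measurable maps $f_t$, with $M_0$ constant. Suppose $Q_t$ and $M_t$ take at most $2^{mR}$ and $2^{mS}$ values, respectively. Then
$$\mathbb E\Big\|\mathbb E\Big[\sum_t\boldsymbol\xi_t\,\Big|\,Q_{\le T}\Big]\Big\|^2\le\frac{mT}{\Lambda^-}.$$

Translate so that $\mathbf w_0=\mathbf 0$. Let $\lambda_u=U\sigma_u^2/\sum_{u'}\sigma_{u'}^2$ and $F_u(\mathbf w)=\frac\mu2\|\mathbf w-\lambda_u\boldsymbol\theta\|^2$. Then $\mathbf w_{\rm opt}=\boldsymbol\theta$, and the equality in the theorem holds. In round $t$, the stochastic gradient is $\mu(\mathbf w-\mathbf p^u_t)$, where
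$$\mathbf p_t^u=\lambda_u\boldsymbol\theta+\frac{\sigma_u}{\mu\sqrt m}\boldsymbol\xi^u_t$$
and the $\boldsymbol\xi_t^u$ are independent standard Gaussian vectors. This satisfies A1–A3.

Draw the coordinates of $\boldsymbol\theta$ independently with density $h^{-1}\cos^2(\pi x/2h)$ on $[-h,h]$, where $h^2=2\Delta/(\mu Um)$. Since $\frac1U\sum_u\lambda_u^2\le U$, (2) holds. The trace of the prior's Fisher information is $m\pi^2/h^2\le5m^2\mu U/\Delta$.

Fix all randomness of the scheme, and let $\Pi$ be the transcript of uplink messages. Its probabilities are Gaussian measures of fixed sets, so they are smooth in $\boldsymbol\theta$. Its score is
$$\sum_u\frac{\lambda_u\mu\sqrt m}{\sigma_u}\,\mathbf a^u,\qquad \mathbf a^u=\mathbb E_{\boldsymbol\theta}\Big[\sum_t\boldsymbol\xi_t^u\,\Big|\,\Pi\Big].$$
The samples producing a given transcript form a product set over the users. The users' samples are therefore independent given $\Pi$, and for $u\ne u'$,
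$$\mathbb E\langle\mathbf a^u,\mathbf a^{u'}\rangle=\mathbb E\Big\langle\sum_t\boldsymbol\xi^u_t,\sum_t\boldsymbol\xi^{u'}_t\Big\rangle=0 .$$

Conditioning also on the other users' samples can only increase $\mathbb E\|\mathbf a^u\|^2$. With those samples and $\boldsymbol\theta$ fixed, user $u$ has the form in Lemma D.1. Since $\sum_u\lambda_u^2/\sigma_u^2=1/\bar\sigma^2$, the Fisher information of $\Pi$ satisfies
$${\rm tr}\,\mathcal I_\Pi(\boldsymbol\theta)\le\frac{m^2\mu^2T}{\Lambda^-\bar\sigma^2}.$$
The van Trees inequality [23] states that
$$\mathbb E\|\hat{\mathbf w}-\boldsymbol\theta\|^2\ge\frac{m^2}{\mathbb E\,{\rm tr}\,\mathcal I_\Pi(\boldsymbol\theta)+{\rm tr}\,\mathcal I_{\rm prior}}.$$
Substitute both bounds and average over the scheme's randomness. Some $\boldsymbol\theta$ has risk at least the average. ∎

### E. Proof of Corollary III.4

(a) For $K=\lceil1+S/R\rceil$ we have $H_K\ge\ln(2+S/R)$ and $S+KR\le2(R+S)$. Together with $\Lambda^-\ge1$, this gives $\Lambda^-\ge\Psi/5$. Theorem III.3 then gives excess risk at least $\Psi\bar\sigma^2/(20\mu T)$. In (8), the second term is at most $6\Delta/\Xi\le6\bar\sigma^2/(\mu T)$.

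(b), (c) Comparing (7) with Theorem III.3 for large $T$ and $m$ shows that $\Lambda^-\le\Lambda^+$. Now take $J=1$ in $\Lambda^+$. Use the first term of (9) for (b) and the second for (c).

(d) For $J=\lceil\log_2(1/R)/(2S)\rceil$ we have $4^{-JS}\le R$ and $4^{JR}-1\ge JR$, so $\Lambda^+\le J+1$. For the lower bound, take $K=\lceil1/(R\ln(1/R))\rceil$ in (9). ∎

### F. Deferred Proof of Lemma D.1

Let $\mathbf a=\mathbb E[\sum_t\boldsymbol\xi_t\mid Q_{\le T}]$ and $\theta=\mathbb E\|\mathbf a\|^2/(mT)$. We may assume that $\theta>0$ and that $M_T$ is constant. We show that $1/\theta$ is at least each term of (9). In this proof, $a=4^{-R}$ and $s=4^{-S}$.

*The first term.* Define
$$\mathbf x_t=\mathbb E\Big[\sum_{i\le t}\boldsymbol\xi_i\,\Big|\,Q_{\le t},M_t\Big],\qquad \mathbf v_t=\mathbf x_{t-1}+\boldsymbol\xi_t,\qquad l_t=\frac1m\mathbb E\|\mathbf v_t-\mathbf x_t\|^2 .$$
By the tower property, $\mathbf x_t=\mathbb E[\mathbf v_t\mid Q_{\le t},M_t]$. Hence $\mathbb E\|\mathbf x_t\|^2=\mathbb E\|\mathbf x_{t-1}\|^2+m-ml_t$. Since $\mathbf x_T=\mathbf a$,
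$$\sum_tl_t=(1-\theta)T.\tag{16}$$

Write $\mathsf N(\mathbf v\mid Z)=e^{2h(\mathbf v\mid Z)/m}/(2\pi e)$ for conditional entropy power. It is at most the per-coordinate mean squared error of any estimate of $\mathbf v$ from $Z$. Put $P_t=\mathsf N(\mathbf v_t\mid Q_{<t})$ and $E_t=\mathsf N(\mathbf v_t\mid Q_{\le t})$. Conditioning on $b$ bits lowers differential entropy by at most $b\ln2$, so
$$P_t\ge P_1=1,\qquad E_t\ge aP_t,\qquad l_t\ge sE_t,\qquad l_T\ge E_T.\tag{17}$$
Thus $1-\theta\ge as$, which gives the first term.

*The second term.* Fix $t<T$. Let $\mathbf o_\lambda=\sqrt\lambda\,\mathbf x_t+\boldsymbol\xi_{t+1}$ and
$$f(\lambda)=\exp\Big(\frac2mI(\mathbf x_t;\mathbf o_\lambda\mid Q_{\le t})\Big),\qquad g(\lambda)=\frac1m\mathbb E\big\|\mathbf x_t-\mathbb E[\mathbf x_t\mid\mathbf o_\lambda,Q_{\le t}]\big\|^2 .$$
Then $f(0)=1$ and $f(1)=P_{t+1}$. The I–MMSE identity [22] states that the derivative of this mutual information in $\lambda$ is $mg(\lambda)/2$. Hence $f'=fg$.

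The vector $\mathbf v_t-\mathbf x_t$ has mean zero given $(Q_{\le t},M_t,\boldsymbol\xi_{t+1})$. So $\mathbb E[\mathbf x_t\mid\mathbf o_\lambda,Q_{\le t}]$ estimates $\mathbf v_t$ with per-coordinate error $l_t+g(\lambda)$. Given $Q_{\le t}$, the chain $\mathbf v_t\to\mathbf x_t\to\mathbf o_\lambda$ is Markov, and data processing gives
$$l_t+g(\lambda)\ge\mathsf N(\mathbf v_t\mid\mathbf o_\lambda,Q_{\le t})\ge E_t/f(\lambda).$$
Thus $f'\ge E_t-l_tf$. Integrating over $[0,1]$ yields
$$P_{t+1}\ge e^{-l_t}+E_t\,\frac{1-e^{-l_t}}{l_t}.$$

Let $\tilde P_t=\min\{P_t,1/(1-a)\}$ and $c=1+\frac a{2(1-a)}=1+\frac1{2D}$. Using $E_t\ge a\tilde P_t$, $e^{-l}\ge1-l$ and $(1-e^{-l})/l\ge1-l/2$, we obtain
$$\tilde P_{t+1}\ge1+a\tilde P_t-c\,l_t .$$
Truncating the left side is valid because the right side is at most $1/(1-a)$.

Sum over $t<T$, and use $\tilde P_1=1$ and $a\tilde P_T\le l_T$. This gives
$$(1-a)\sum_{t\le T}\tilde P_t\ge T-c\sum_{t\le T}l_t .$$
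By (17), $\sum_tl_t\ge as\sum_t\tilde P_t$. With (16), it follows that $1/(1-\theta)\le4^SD+c$. This rearranges to the second term of (9).

*The third term.* Fix $K\ge1$. Let $\mathbf a_t=\mathbb E[\mathbf a\mid\boldsymbol\xi_{\le t}]$, with $\mathbf a_0=\mathbf 0$ and $\mathbf a_t=\mathbf a$ for $t\ge T$. Take $Q_t$ and $M_t$ to be constant outside $1\le t\le T$. Future messages depend on the past only through $(Q_{\le t},M_t)$, so $\mathbf a_t$ is a function of this pair.

Consider the windows $\mathcal W_t=(M_t,Q_{t-K+1},\dots,Q_t)$ for $1\le t<T+K$. Each message lies in $K$ windows, so
$$\sum_tH(\mathcal W_t)\le mT(S+KR)\ln2.\tag{18}$$
For $t-K<j\le t$ and $1\le j\le T$, the increment $\mathbf a_t-\mathbf a_{j-1}$ is a function of $(\mathcal W_t,\boldsymbol\xi_{<j})$. Summing over these $j$, the chain rule and the independence of the samples give
$$H(\mathcal W_t)\ge\sum_jI(\boldsymbol\xi_j;\mathcal W_t,\boldsymbol\xi_{<j})\ge\sum_jI(\boldsymbol\xi_j;\mathbf a_t-\mathbf a_{j-1}).\tag{19}$$

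Put
$$c_j=\frac1m\mathbb E\langle\mathbf a,\boldsymbol\xi_j\rangle,\qquad v_{j,k}=\frac1m\mathbb E\|\mathbf a_{j+k-1}-\mathbf a_{j-1}\|^2 .$$
For $k\ge1$, we have $\mathbb E\langle\mathbf a_{j+k-1}-\mathbf a_{j-1},\boldsymbol\xi_j\rangle=mc_j$. The best scalar multiple of this increment estimates $\boldsymbol\xi_j$ with per-coordinate error $1-c_j^2/v_{j,k}$, where $0/0=0$. The Gaussian maximum-entropy bound gives
$$I(\boldsymbol\xi_j;\mathbf a_{j+k-1}-\mathbf a_{j-1})\ge-\frac m2\ln\Big(1-\frac{c_j^2}{v_{j,k}}\Big)\ge\frac{m\,c_j^2}{2v_{j,k}} .$$

By the definition of $\mathbf a$, $\sum_jc_j=\theta T$. Martingale increments are orthogonal, and for fixed $k$ each appears in at most $k$ of the $v_{j,k}$. Hence $\sum_jv_{j,k}\le k\theta T$. By Cauchy–Schwarz,
$$\sum_j\frac{c_j^2}{v_{j,k}}\ge\frac{\theta T}k .$$
Sum (19) over $t$, which amounts to summing over $j\le T$ and $k\le K$. Comparison with (18) gives $\theta H_K\le(S+KR)\ln4$, which is the third term of (9). ∎
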